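# Surge Protocols for Service Systems with Returns That Are Insensitive to the Return-Time Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multiserver queue with exponential service in which the return probability of each departing customer can be reduced at a convex cost. The system is stable without intervention, and the number of pending returns is observed. We ask whether a policy can respond to congestion and still have a steady state that depends on the return-time distribution only through its mean. We find all Markov policies with this property, together with their stationary laws. Every monotone one gives a stochastically smaller queue than the fixed policy with the same number of returns.

We then let the mean return time $1/\nu$ grow, assuming that the best fixed probability is interior and that the cost has a second-order expansion there. The best insensitive policy saves $\Gamma\nu+o(\nu)$, for an explicit $\Gamma>0$. No policy guarantees more over all distributions with that mean. If the cost has positive curvature, no policy saves more even when return times are known to be exponential. In that case, policies based only on the current queue save $o(\nu)$.

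## 1. Introduction

We study a queue whose customers may come back after service, and whose manager can pay to make this less likely. Chan, Huang, and Sarhangian (2022), hereafter CHS, introduced the problem to guide post-discharge programs against hospital readmission. From a fluid model with exponential return times they derived *surge protocols*. These set the intervention according to the numbers of *Needy* customers (waiting or in service) and *Content* customers (whose return is pending).

Readmission times need not be exponential, and CHS examine this issue by simulation. Under a fixed return probability the issue does not arise, because the steady state depends only on the mean return time. Feedback generally destroys this insensitivity, since an intervention reaches the queue only after a return time has elapsed. We ask: *can a surge protocol keep the insensitivity of a fixed policy, and what does it give up by doing so?*

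Our results concern the stochastic system. Unless stated otherwise, it is stable without intervention.

**All insensitive policies.** A Markov policy is insensitive exactly when it solves a lattice version of Burgers' equation. There is one solution for each sequence of return probabilities, and its stationary law is explicit (Theorem 1).

**Guaranteed reduction in congestion.** Decreasing sequences give monotone surge protocols. For every return-time distribution, such a protocol has a stochastically smaller queue than the fixed policy with the same throughput. Every fixed policy short of maximal intervention is strictly beaten by one of them (Theorem 2).

**Optimality under slow returns.** Suppose that the best fixed probability is interior and that the cost has a second-order expansion there. As the mean return time grows, insensitive protocols are minimax optimal to first order among all history-dependent policies (Theorem 3). If the curvature is positive, they also solve the original problem with exponential returns to first order. Exponential return times are then asymptotically the hardest to control.

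**The role of the Content state.** In the same limit, with positive curvature and exponential returns, policies that use only the current number of Needy customers obtain a vanishing share of the attainable saving (Theorem 4).

Section 2 describes the model, Section 3 treats insensitive policies, and Section 4 treats slow returns. Section 5 concludes. Proofs are in the E-Companion.

### 1.1. Related Literature

The model is the Erlang-R queue of Yom-Tov and Mandelbaum (2014). Chan, Yom-Tov, and Escobar (2014) analyze a state-dependent version through a fluid approximation. CHS optimize the fluid model and leave optimality in the stochastic system open. To our knowledge, Theorem 3 is the first asymptotically exact evaluation of the saving from dynamic control when returns are slow.

The equivalence of insensitivity and partial balance is classical; see Whittle (1985), Bonald and Proutière (2002), and Zachary (2007). Theorem 1 solves these balance equations for controlled returns, and its necessity argument is that of Bonald and Proutière. The closest precedent for optimizing over an insensitive class is the load-balancing study of Bonald, Jonckheere, and Proutière (2004). Balseiro, Ma, and Zhang (2023) optimize over an insensitive class of pricing policies. Our main lower bound applies to all policies, insensitive or not.

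Theorem 2 uses relative log-concavity, as in Whitt (1985). Theorems 3 and 4 use the perturbed test function method; see Kushner (1990).

## 2. Model Description

New customers arrive as a Poisson process with rate $\lambda$ at $N$ exponential servers of rate $\mu$. Let $X(t)$ and $Y(t)$ count Needy and Content customers, and write $\mu_x=\mu(x\wedge N)$. A customer who finishes service at time $t$ returns with probability $P(t)\in[p_l,p_u]\subset(0,1)$. Return times are independent with distribution $F\in\mathcal F_\nu$, the set of distributions on $[0,\infty)$ with mean $1/\nu$.

A policy $\pi$ chooses $P(t)$ from the past. It may randomize and may use the ages of Content customers, but it does not see future return times. It is *Markov* if $P(t)=p(X(t-),Y(t-))$. Starting from an empty system, its cost is

$$
J(\pi,F)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big[h(X-N)^++\mu_X\big(rP+C(P)\big)\Big]dt ,
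$$

where $h>0$ is the holding cost and $r\ge0$ is the cost of a return, charged when the return becomes pending. As in CHS, we assume the following.

**Assumption 1.** The intervention cost $C$ is convex and nonincreasing, with finite one-sided derivatives at $p_l$ and $p_u$.

**Assumption 2.** $p_u<1-\lambda/(N\mu)$.

Let $e_a$ be the stationary law of the $M/M/N$ queue with arrival rate $a$, and let $Q(a)$ be its mean queue length. Under a fixed probability $p$, the throughput is $a=\lambda/(1-p)$. For every $F$, the stationary $X$ and $Y$ are then independent, with laws $e_a$ and Poisson$(ap/\nu)$. The cost is

$$
J_0(p)=hQ\Big(\frac{\lambda}{1-p}\Big)+\frac{\lambda\,(rp+C(p))}{1-p}.
$$

The Erlang delay probability is increasing and convex in $a$ (Lee and Cohen 1983). Since $Q(a)$ is that probability times $a/(N\mu-a)$, we have $Q''>0$.

## 3. Insensitive Control

Call a Markov policy *insensitive* if $(X,Y)$ has the same stationary law for every $F\in\mathcal F_\nu$. We then write its cost as $J(p)$.

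### 3.1. Structure of Insensitive Policies

**Theorem 1.** *Under Assumption 2, the following are equivalent for a Markov policy $p$.*

*(i) The policy is insensitive.*

*(ii) For all $x\ge1$ and $y\ge0$,*
$$
p(x+1,y)=\frac{p(x,y)}{1+p(x,y)-p(x,y+1)}. \tag{1}
$$

*(iii) For some positive sequence $g$,*
$$
p(x,y)=\frac{\Phi(x-1,y+1)}{\Phi(x,y)},\qquad \Phi(x,y)=\sum_{k=0}^x\binom xk g(y+k). \tag{2}
$$

*Every sequence $q$ in $[p_l,p_u]$ extends to exactly one insensitive policy $p_q$ with $p_q(1,y)=q(y)$. It has $g(y+1)/g(y)=q(y)/(1-q(y))$ and stationary law*
$$
\Pi(x,y)=\frac1Z\,\Phi(x,y)\,\frac{\lambda^x}{\mu_1\cdots\mu_x}\,\frac{(\lambda/\nu)^y}{y!}, \tag{3}
$$
*where $Z$ is a normalizing constant.*

The recursion (1) contains no system parameter. It also shows that an insensitive policy depending on only one coordinate must be constant. It can be rewritten as

$$
p(x+1,y)-p(x,y)=p(x+1,y)\,\big[p(x,y+1)-p(x,y)\big]. \tag{4}
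$$

This is a lattice form of Burgers' equation $\partial_xp=p\,\partial_yp$, whose smooth solutions are constant along the lines $px+y=\text{const}$. The optimal fluid policy of CHS also has straight contours, but theirs discount the Content customers. Here the Needy customers are discounted.

The cost $J(p_q)$ is convex in $g$ under the linear constraint $Z=1$, because the intervention term is a perspective of $C$. Finding the best insensitive policy is therefore a convex program in one sequence.

### 3.2. Surge Protocols

Call $p_q$ an *insensitive surge protocol* if $q$ is nonincreasing.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Every insensitive surge protocol satisfies $p(x,y+1)\le p(x+1,y)\le p(x,y)$.*

*(ii) Let $a=\mathbb E\mu_X$ be its throughput. For every $F\in\mathcal F_\nu$,*
$$
\mathbb P(X\ge j)\le e_a([j,\infty))\qquad\text{for all } j\ge N .
$$

*(iii) For every $p_0\in(p_l,p_u]$, some nonincreasing $q$ with two values has $J(p_q)<J_0(p_0)$.*

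The fixed policy $1-\lambda/a$ generates the same rate of returns as the protocol in (ii). With linear $C$ it also spends the same amount on interventions. Thus, with linear cost, the protocol weakly improves every tail probability of the queue at no extra expense.

The improvement can be arbitrarily large when intervention is needed for stability.

**Proposition 1.** *Replace Assumption 2 by $p_l<1-\lambda/(N\mu)<p_u$. Let $q(y)=p_u$ for $y<L$ and $q(y)=p_l$ otherwise. Then $p_q$ is stable and insensitive. As $L\to\infty$, the idle fraction $\varepsilon_L=1-\mathbb E\mu_X/(N\mu)$ tends to zero and $\mathbb EX=O(\log(1/\varepsilon_L))$.*

The fixed policy with the same throughput has a mean queue asymptotic to $1/\varepsilon_L$. Logarithmic growth is familiar from threshold admission control (see Spencer, Sudan, and Xu 2014). Here it survives an arbitrary delay distribution between the decision and its effect.

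## 4. Long-Run Average Control with Slow Returns

We now compare insensitive protocols with all policies. Throughout this section $\nu\to0$, while the other parameters stay fixed.

**Assumption 3.** $J_0$ has a minimizer $p^*\in(p_l,p_u)$, and for some $c_1$ and some $c_2\ge0$,
$$
C(p^*+u)=C(p^*)+c_1u+\tfrac12c_2u^2+o(u^2).
$$

Both linear and quadratic costs have such an expansion. Set $J_0^*=J_0(p^*)$, $a=\lambda/(1-p^*)$, $\kappa=1-p^*$, $H_2=hQ''(a)$, and

$$
\Gamma=\frac{p^*}{2}\Big(\sqrt{aH_2+\kappa^2c_2}-\kappa\sqrt{c_2}\Big)^2>0 .
$$

For $\beta>0$, let $q_\beta(y)$ be the projection of $p^*-\beta(\nu y-ap^*)$ onto $[p_l,p_u]$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) Each of*
$$
\sup_{F\in\mathcal F_\nu}\inf_\pi J(\pi,F),\qquad \inf_\pi\sup_{F\in\mathcal F_\nu}J(\pi,F),\qquad \inf_qJ(p_q)
$$
*equals $J_0^*-\Gamma\nu+o(\nu)$.*

*(ii) If $c_2>0$, then also*
$$
\inf_\pi J(\pi,\mathrm{Exp}(\nu))=J_0^*-\Gamma\nu+o(\nu).
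$$
*This cost is attained, for every $F\in\mathcal F_\nu$, by the protocol generated by $q_{\beta^*}$, where*
$$
\beta^*=\frac1a\Big(\sqrt{\kappa^2+aH_2/c_2}-\kappa\Big).
$$

Part (ii) answers our question for costs with positive curvature. In the model of CHS, requiring insensitivity costs nothing to first order. Moreover, uniformly in $F\in\mathcal F_\nu$,

$$
\inf_\pi J(\pi,F)\le\inf_\pi J(\pi,\mathrm{Exp}(\nu))+o(\nu).
$$

For $c_2=0$, the protocol $q_\beta$ attains the bound in (i) when $\beta$ grows slowly enough. Our lower bound in that case uses an exponential return time preceded by a comparatively short delay.

As an illustration, take one server, linear cost, and $\rho=a/\mu$. Then $\Gamma=hp^*\rho/(\mu(1-\rho)^3)$, so the saving is most significant at high utilization.

The next result shows which information produces the saving.

**Theorem 4.** *Suppose that Assumptions 1–3 hold with $c_2>0$, and that return times are exponential. The infimum of the cost over policies of the form $P(t)=p(X(t-))$ is $J_0^*+o(\nu)$.*

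When a large fluid surge is being cleared and returns are slow, CHS find that Content customers receive almost no weight. In steady state the opposite holds. Intuitively, today's queue will be gone before today's discharges return, whereas the Content state predicts the load they will meet.

## 5. Discussion and Future Work

Congestion-aware intervention is compatible with an exact steady-state formula that needs only the mean return time. Under slow returns and Assumption 3, the resulting protocols are minimax optimal to first order.

### 5.1. Model Extensions

Like the fluid policy of CHS, our protocols use the Content state, which a hospital must estimate. Theorem 4 concerns only the current Needy state. It does not exclude first-order savings from the history of discharges and returns, and finding the best such policy is open.

### 5.2. Technical Extensions

Theorems 3 and 4 keep $N$ and the load fixed, and their error terms are not claimed to be uniform in heavy traffic. We also do not determine the first-order saving for a known nonexponential distribution, or for exponential returns when $c_2=0$. Theorem 3 shows that it is at least $\Gamma\nu+o(\nu)$.

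## References

- Balseiro SR, Ma W, Zhang W (2023) Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.
- Bonald T, Jonckheere M, Proutière A (2004) Insensitive load balancing. *Performance Evaluation Review* 32(1):367–377.
- Bonald T, Proutière A (2002) Insensitivity in processor-sharing networks. *Performance Evaluation* 49:193–209.
- Chan CW, Yom-Tov G, Escobar G (2014) When to use speedup: An examination of service systems with returns. *Operations Research* 62(2):462–482.
- Chan TCY, Huang SY, Sarhangian V (2022) Dynamic control of service systems with returns: Application to design of post-discharge hospital readmission prevention programs. arXiv:2203.00093; *Operations Research*, doi:10.1287/opre.2022.0066.
- Kushner HJ (1990) *Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems*. Birkhäuser.
- Lee HL, Cohen MA (1983) A note on the convexity of performance measures of M/M/c queueing systems. *Journal of Applied Probability* 20(4):920–923.
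- Spencer J, Sudan M, Xu K (2014) Queuing with future information. *Annals of Applied Probability* 24(5):2091–2142.
- Whitt W (1985) Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability* 22(3):619–633.
- Whittle P (1985) Partial balance and insensitivity. *Journal of Applied Probability* 22(1):168–176.
- Yom-Tov GB, Mandelbaum A (2014) Erlang-R: A time-varying queue with reentrant customers, in support of healthcare staffing. *Manufacturing & Service Operations Management* 16(2):283–299.
- Zachary S (2007) A note on insensitivity in stochastic networks. *Journal of Applied Probability* 44(1):238–248.

---

# E-Companion: Proofs

## EC.1. Proofs for Section 3

Write $m=\lambda/\nu$, and $\omega_i=p_i/(1-p_i)$ for $i\in\{l,u,0\}$. Normalize $g(0)=1$. The sum in (2) is the unique solution of

$$
\Phi(x+1,y)=\Phi(x,y)+\Phi(x,y+1),\qquad \Phi(0,\cdot)=g. \tag{5}
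$$

We use Theorem 2 of Zachary (2007), in the following form. Consider a network in which class-$i$ customers have independent unit-mean workloads and share a total service rate $\sum_j\phi_{ij}(n)$ equally. On completion they move to class $j$ with probability proportional to $\phi_{ij}(n)$. Class $0$ is the outside, and $\phi_{0j}(n)$ are the arrival rates. Suppose a probability law has finite mean external arrival rate and satisfies partial balance, which holds in particular under detailed balance for the rates $\phi_{ij}$. Then it is stationary for the customer counts, whatever the workload distributions.

### Proof of Theorem 1

*Equivalence of (ii) and (iii).* Under (2), equation (5) gives $1-p(x,y)=\Phi(x-1,y)/\Phi(x,y)$. Hence
$$
\frac{p(x+1,y)}{1-p(x+1,y)}=\frac{\Phi(x,y+1)}{\Phi(x,y)}=\frac{p(x,y)}{1-p(x,y+1)},
$$
which is (1). Conversely, a solution of (1) is determined by $q=p(1,\cdot)$, and (2) with the stated $g$ is a solution with these initial values.

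By (4), $p(x+1,y)$ is a convex combination of $p(x,y)$ and $p(x,y+1)$. By induction,
$$
\min_{y\le k<y+x}q(k)\le p_q(x,y)\le\max_{y\le k<y+x}q(k). \tag{6}
$$
So $p_q$ takes values in $[p_l,p_u]$.

*(iii) implies (i).* We have $\Phi(x,y)\le(1+\omega_u)^x\omega_u^y$, so $Z<\infty$ by Assumption 2. Substitution shows that (3) satisfies
$$
\begin{aligned}
\lambda\,\Pi(x,y)&=\mu_{x+1}\big(1-p(x+1,y)\big)\,\Pi(x+1,y),\\
\nu(y+1)\,\Pi(x,y+1)&=\mu_{x+1}\,p(x+1,y)\,\Pi(x+1,y).
\end{aligned}\tag{7}
$$
Since service is exponential, the Needy station may be treated as processor sharing. Zachary's theorem now applies. If $F$ has an atom $\alpha$ at zero, first remove it. This multiplies both rates between Needy and Content by $1-\alpha$ and preserves (7).

The empty state has positive stationary mass and is reachable from every state. The process is therefore positive recurrent and regenerative, its stationary law is unique, and its long-run averages are stationary expectations.

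*(i) implies (iii).* For exponential returns, write the generator as $G_1+G_2$. Here $G_1$ contains external arrivals and permanent departures, and $G_2$ contains moves between Needy and Content. For $F=\frac12\delta_0+\frac12\mathrm{Exp}(\nu/2)\in\mathcal F_\nu$, the process is again Markov, with generator $G_1+\frac12G_2$.

A common stationary law $\Pi$ is positive and satisfies $\Pi G_1=\Pi G_2=0$. Now $G_1$ is a birth–death generator on each line $y=\text{const}$, and $G_2$ is one on each line $x+y=\text{const}$. Hence (7) holds. Define $\Phi$ by (3). Then (7) reads
$$
\Phi(x,y)=\big(1-p(x+1,y)\big)\Phi(x+1,y),\qquad \Phi(x,y+1)=p(x+1,y)\,\Phi(x+1,y).
$$
Adding these gives (5), and (2) follows. ∎

### Proof of Theorem 2

*(i)* If $p(x,\cdot)$ is nonincreasing, the convex combination in (4) gives the stated inequalities. These imply that $p(x+1,\cdot)$ is nonincreasing. Induct on $x$.

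*(ii)* By (3),
$$
\mathbb P(X=x)\propto \frac{G(x)\lambda^x}{\mu_1\cdots\mu_x},\qquad G(x)=\sum_k\binom xk\tilde g(k),\qquad \tilde g(k)=\sum_y g(k+y)\frac{m^y}{y!}.
$$
The ratio $\tilde g(k+1)/\tilde g(k)$ is the mean of the nonincreasing sequence $g(n+1)/g(n)$ under weights proportional to $g(n)m^{n-k}/(n-k)!$, $n\ge k$. These weights increase with $k$ in likelihood-ratio order, so the ratio is nonincreasing in $k$.

Thus $\tilde g$ generates a surge protocol $\tilde p$. By (i), $G(x+1)/G(x)=1/(1-\tilde p(x+1,0))$ is nonincreasing. It follows that $\mathbb P(X=x)/e_a(x)$ is log-concave, and hence unimodal.

Put $d(x)=\mathbb P(X=x)-e_a(x)$ and $T(j)=\sum_{x\ge j}d(x)=-\sum_{x<j}d(x)$. Suppose that $T(j)>0$ for some $j\ge N$. Then $d$ is negative somewhere below $j$ and positive somewhere at or above $j$. By unimodality, on $\{0,\dots,j-1\}$ it is negative on a nonempty initial segment and nonnegative afterwards. Therefore $T(i)>0$ for all $1\le i\le j$. But equality of throughputs gives
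$$
\sum_{i=1}^NT(i)=\mathbb E(X\wedge N)-a/\mu=0,
$$
a contradiction.

*(iii)* Take $g(k)=\omega_0^ke^{-\varepsilon(k-L)^+}$. For small $\varepsilon>0$ this generates an admissible two-valued protocol. By (6), $u=P-p_0$ is nonpositive and uniformly $O(\varepsilon)$.

Summing the first line of (7) gives $\mathbb E\mu_X(1-P)=\lambda$. With $c=C'_-(p_0)$, we obtain
$$
J(p_q)=\mathbb E_\varepsilon\ell(X)-\lambda(r+c)+o(\varepsilon),
$$
where
$$
\ell(x)=h(x-N)^++\big(r+C(p_0)+(1-p_0)c\big)\mu_x .
$$

Under the fixed policy $p_0$, let $V=Y+\mathrm{Bin}(X,p_0)$. By (2) and (3), $\mathbb E_\varepsilon$ is obtained from $\mathbb E_0$ by tilting with $e^{-\varepsilon(V-L)^+}$. Hence
$$
J(p_q)=J_0(p_0)-\varepsilon\,\mathrm{Cov}_0\big(\ell(X),(V-L)^+\big)+o(\varepsilon).
$$

For fixed $M$, the probability $\mathbb P_0(X\le M,V=k)\le\mathbb P_0(Y\ge k-M)$ decays faster than any exponential in $k$. In contrast, $\mathbb P_0(V=k)\ge\mathbb P_0(Y=0)\,\mathbb P_0(X=k)\,p_0^k$ decays at most exponentially. Since $\ell(x)\to\infty$, we get $\mathbb E_0[\ell(X)\mid V=k]\to\infty$. The covariance is therefore positive for large $L$. Fix such an $L$ and take $\varepsilon$ small. ∎

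### Proof of Proposition 1

Let $\rho_i=\lambda/((1-p_i)N\mu)$, so that $\rho_l<1<\rho_u$. Let $w(x)=G(x)\lambda^x/(\mu_1\cdots\mu_x)$, with $G$ as above. We have
$$
g(k)\le\min\{\omega_u^k,\ (\omega_u/\omega_l)^L\omega_l^k\},\qquad G(L)\ge\Phi(L,0)=(1+\omega_u)^L .
$$
So, for a constant $M$ independent of $L$,
$$
w(x)\le M\ \ (x<N),\qquad w(L)\ge\rho_u^L/M,\qquad w(x)\le M(\omega_u/\omega_l)^L\rho_l^x .
$$
The last bound gives $Z<\infty$, which was the only use of Assumption 2 in proving (3). The first two give $\varepsilon_L\le\mathbb P(X<N)=O(\rho_u^{-L})$. The last, with $Z\ge1$, gives $\mathbb EX=O(L)$. Hence $\mathbb EX=O(\log(1/\varepsilon_L))$. ∎

## EC.2. Proof of Theorem 3

We first derive an expansion of the cost that is valid for every policy. We then evaluate the protocols $q_\beta$ and prove matching lower bounds. Return times are exponential until Section EC.2.5. Write $p=p^*$ and
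$$
R=\nu Y,\qquad A=\lambda+R,\qquad z=A-a=R-ap,\qquad u=P-p .
$$

### EC.2.1. Preliminaries

**Occupation laws.** Couple the controlled system with a stationary system that uses $p_u$. Use common arrivals, common clocks for server $i$ and for the $j$th Content position, and common uniform variables for return decisions. Each transition preserves the componentwise order of $(X,Y)$.

Thus $X$ is dominated by $e_{a_u}$, where $a_u=\lambda/(1-p_u)$, and $Y$ is dominated by a Poisson variable with mean $(a_u-\lambda)/\nu$. All moments of $X$ and $A$ are bounded uniformly in time, policy, and $\nu\le1$. Fix $\bar A\in(a_u,N\mu)$. Then $\mathbb P(A>\bar A)$ is exponentially small in $1/\nu$.

Given a policy, take horizons along which its average cost tends to $J$ and the time-averaged law of $(X,Y,P)$ converges weakly. From now on $\mathbb E$ refers to this limit. It inherits the bounds above, and $J$ is the expected cost rate under it. By Dynkin's formula, the generator applied to any function of polynomial growth has mean zero. The functions $x$ and $y$ give
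$$
\mathbb E\mu_X=\mathbb EA,\qquad \mathbb E\mu_XP=\mathbb ER,\qquad \mathbb E\mu_Xu=\kappa\,\mathbb Ez. \tag{8}
$$

Let $\mathcal M_A$ be the $M/M/N$ generator with arrival rate $A$, acting on $x$, and write $\partial$ for $\partial/\partial A$. The generator maps $U(x,A)$ to
$$
\mathcal M_AU+R\,[U(x+1,A-\nu)-U(x+1,A)]+\mu_xP\,[U(x-1,A+\nu)-U(x-1,A)].
$$
Call $U$ *regular* if it and its first three $A$-derivatives have polynomial bounds independent of $\nu$. For regular $U$, Taylor's formula gives, uniformly over policies,
$$
\mathbb E\,\mathcal M_AU(X,A)=\nu\,\mathbb E\big[R\,\partial U(X+1,A)-\mu_XP\,\partial U(X-1,A)\big]+O(\nu^2). \tag{9}
$$

**Poisson's equation.** For $f$ of polynomial growth, let $\bar f(A)=\sum_xe_A(x)f(x)$. Define $\varphi(0,A)=0$ and
$$
\varphi(x+1,A)-\varphi(x,A)=\frac1A\sum_{j>x}\frac{A^{j-x}}{\mu_{x+1}\cdots\mu_j}\big(f(j)-\bar f(A)\big). \tag{10}
$$
Detailed balance for $e_A$ gives $\mathcal M_A\varphi=\bar f(A)-f$.

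Multiply $\varphi$ and $\bar f$ by a smooth cutoff in $A$ that equals one on $[\lambda,\bar A]$ and vanishes beyond some point below $N\mu$. The weights in (10) decay geometrically in $j-x$, uniformly on the support of the cutoff, so $\varphi$ is regular. The equation now fails only on $\{A>\bar A\}$. By Cauchy–Schwarz, that event contributes exponentially small terms, which we absorb in $O(\nu^2)$.

**Limits.** Call a sequence of occupation laws with $\nu\to0$ *centered* if $\mathbb Ez^2\to0$ and $\mathbb E\mu_X|u|\to0$.

If $\mathbb Ez^2\to0$, apply (9) to indicators of single values of $x$. Every limit law of $X$ then solves the balance equations of $e_a$. So $X$ converges to $e_a$, with all moments. Since $\mu_xe_a(x)=a\,e_a(x-1)$, a centered sequence satisfies
$$
\mathbb E\big[R\,U(X+1,A)-\mu_XP\,U(X-1,A)\big]\to ap\sum_xe_a(x)\big[U(x+1,a)-U(x,a)\big] \tag{11}
$$
for each fixed $U$ that has polynomial growth and is continuous in $A$.

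### EC.2.2. Two Identities

Let $H=hQ$ on $[\lambda,\bar A]$, continued beyond $\bar A$ by its second-order Taylor polynomial. Define the nonnegative convex functions
$$
B(z)=H(a+z)-H(a)-H'(a)z,\qquad D(u)=C(p+u)-C(p)-c_1u .
$$
Then $B(z)\ge\text{const}\cdot z^2$. If $c_2>0$, also $D(u)\ge\text{const}\cdot u^2$. Both constants are positive.

**Lemma 1.** *Uniformly over policies,*
$$
J-J_0^*=\mathbb E\big[B(z)+\mu_XD(u)\big]+\nu\Delta+O(\nu^2), \tag{12}
$$
*where $\Delta$ is bounded. Along centered sequences, $\Delta\to b:=-apH_2/2$.*

*Proof.* Let $\psi$ be the solution (10) for $f(x)=h(x-N)^+$. By (9),
$$
\mathbb E\,h(X-N)^+=\mathbb EH(A)+\nu\Delta+O(\nu^2),
$$
where
$$
\Delta=-\mathbb E\big[R\,\partial\psi(X+1,A)-\mu_XP\,\partial\psi(X-1,A)\big].
$$
By (8), the remaining cost is
$$
a\big(rp+C(p)\big)+\big(r+C(p)+\kappa c_1\big)\mathbb Ez+\mathbb E\mu_XD(u).
$$
Optimality of the interior point $p$ means $H'(a)+r+C(p)+\kappa c_1=0$. The terms linear in $\mathbb Ez$ therefore cancel, which gives (12).

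By (11), $\Delta$ has the same limit along every centered sequence, namely
$$
b=-ap\sum_xe_a(x)\big[\partial\psi(x+1,a)-\partial\psi(x,a)\big]. \tag{13}
$$
To evaluate it, use the fixed policy $p$. Then $J=J_0^*$ and $u=0$. Also $Y$ is Poisson, so $\mathbb Ez^2=\nu ap$ and $\mathbb Ez^4=O(\nu^2)$. Thus $\mathbb EB(z)=\nu apH_2/2+o(\nu)$, and (12) gives $b=-apH_2/2$. ∎

**Lemma 2.** *Let $\theta(z)$ be smooth, with it and its derivatives of polynomial growth. Then*
$$
\mathbb E\big[(\mu_Xu-\kappa z)\,\theta(z)\big]=-\nu\,\mathbb E\big[\Xi\,\theta'(z)\big]+O(\nu^2), \tag{14}
$$
*where*
$$
\Xi=\tfrac12(R+\mu_XP)-p\big[R(X+1)-\mu_XP(X-1)\big].
$$
*If $\theta(0)=0$ and $\theta'(0)=1$, then along centered sequences*
$$
\mathbb E[\mu_Xu\theta]=\kappa\,\mathbb E[z\theta]-\nu\lambda p+o(\nu),\qquad \mathbb E[\mu_X\theta^2]=\mathbb E[A\theta^2]+o(\nu). \tag{15}
$$

*Proof.* Apply the generator to an antiderivative of $\theta$ and divide by $\nu$. This gives
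$$
\mathbb E[(\mu_XP-R)\theta]=-\tfrac\nu2\,\mathbb E[(R+\mu_XP)\theta']+O(\nu^2).
$$
Equation (9) with $U=x\theta(z)$ gives
$$
\mathbb E[(A-\mu_X)\theta]=\nu\,\mathbb E\big[(R(X+1)-\mu_XP(X-1))\theta'\big]+O(\nu^2).
$$
Add $p$ times the second equation to the first. Since $pA-R=-\kappa z$, we obtain (14).

By (11), $\mathbb E[\Xi\theta']\to ap-ap^2=\lambda p$, which proves the first part of (15). The second part follows from (9) and (11) with $U=x\theta^2$, because $(\theta^2)'(0)=0$. ∎

### EC.2.3. The Cost of the Protocols

Fix $\beta>0$ and use the protocol generated by $q_\beta$. Set $P=q_\beta(Y)$ when $X=0$. By (6),
$$
|u-s(z)|\le\beta\nu X,
$$
where $s(z)$ is the projection of $-\beta z$ onto $[p_l-p,p_u-p]$. Note that $zs(z)\le0$ and $|s(z)+\beta z|\le\text{const}\cdot z^2$.

Take $\theta=z^3$ in (14). The moment bounds and Cauchy–Schwarz give
$$
\kappa\,\mathbb Ez^4\le\text{const}\cdot\nu\,\mathbb E\big[(X|z|+|\Xi|)z^2\big]+O(\nu^2)\le\text{const}\cdot\nu\,(\mathbb Ez^4)^{1/2}+O(\nu^2).
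$$
Hence $\mathbb Ez^4=O(\nu^2)$. It follows that $\mathbb Eu^4=O(\nu^2)$ and $\mathbb E(u+\beta z)^2=O(\nu^2)$, and that the sequence is centered.

Now (15) with $\theta=z$ gives $\mathbb E\mu_Xz^2=a\,\mathbb Ez^2+o(\nu)$ and
$$
(\kappa+a\beta)\,\mathbb Ez^2=\nu\lambda p+o(\nu).
$$
The fourth-moment bounds allow us to replace $B$ and $D$ in (12) by their quadratic expansions. Using $\lambda=a\kappa$,
$$
\frac{J-J_0^*}{\nu}\ \to\ \frac{(H_2+ac_2\beta^2)\lambda p}{2(\kappa+a\beta)}-\frac{apH_2}{2}
=-\frac{a^2p\beta\,(H_2-\kappa c_2\beta)}{2(\kappa+a\beta)}. \tag{16}
$$

If $c_2>0$, then $H_2=c_2\beta^*(2\kappa+a\beta^*)$. At $\beta=\beta^*$, the limit (16) equals $-pc_2(a\beta^*)^2/2=-\Gamma$. If $c_2=0$, it tends to $-apH_2/2=-\Gamma$ as $\beta\to\infty$. By Theorem 1, these costs hold for every $F\in\mathcal F_\nu$. In both cases,
$$
\inf_qJ(p_q)\le J_0^*-\Gamma\nu+o(\nu). \tag{17}
$$

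### EC.2.4. Lower Bound When $c_2>0$

It suffices to consider policies with $J\le J_0^*+\nu^2$. By (12), these have $\mathbb Ez^2=O(\nu)$ and $\mathbb E\mu_Xu^2=O(\nu)$, so the sequence is centered.

Fix $\xi\in(0,c_2\beta^*)$ and $\varepsilon\in(0,1)$. For $\delta>0$, choose a smooth $\theta$ with bounded derivatives such that
$$
\theta(z)=z\text{ near }0,\qquad 0\le\theta(z)/z\le1,\qquad |\theta|\le\delta .
$$
For small $\delta$, the following hold for all feasible $z$ and $u$:
$$
\begin{aligned}
B(z)&\ge\tfrac12(1-\varepsilon)H_2\,z\theta,\\
D(u)&\ge-\xi u\theta-\frac{(1+\varepsilon)\xi^2\theta^2}{2c_2},\\
A\theta^2&\le(a+\delta)\,z\theta .
\end{aligned}\tag{18}
$$

The first inequality follows from Taylor's formula for $|z|\le\delta$. For $|z|>\delta$, convexity gives $B(z)\ge(|z|/\delta)B(\delta\,\mathrm{sgn}\,z)$.

For the second, choose $u_0>0$ such that $D(u)\ge c_2u^2/(2(1+\varepsilon))$ on $|u|\le u_0$, and complete the square. For $|u|>u_0$, convexity gives $D(u)\ge c_2u_0|u|/(2(1+\varepsilon))$. This is at least $\xi\delta|u|$ when $\delta$ is small.

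The third follows from $A=a+z$ and $\theta^2\le z\theta$.

Combining (18) with (15),
$$
\mathbb E\big[B+\mu_XD\big]\ge\Big[\frac{(1-\varepsilon)H_2}{2}-\kappa\xi-\frac{(1+\varepsilon)(a+\delta)\xi^2}{2c_2}\Big]\mathbb E[z\theta]+\nu\xi\lambda p+o(\nu).
$$
At $\varepsilon=\delta=0$, the bracket is decreasing in $\xi$ and vanishes at $\xi=c_2\beta^*$. For our $\xi$ it is therefore nonnegative when $\varepsilon$ and $\delta$ are small. Drop that term, apply Lemma 1, and let $\xi\uparrow c_2\beta^*$:
$$
\liminf_{\nu\to0}\frac{J-J_0^*}{\nu}\ge c_2\beta^*\lambda p-\frac{apH_2}{2}=-\frac{pc_2(a\beta^*)^2}{2}=-\Gamma .
$$
Together with (16), this proves part (ii).

### EC.2.5. Lower Bound When $c_2=0$

Fix $\eta\in(0,1]$ and take $\nu<\eta$. Let $F$ be the law of the sum of independent exponential phases with rates $\eta$ and $\nu'$, where $1/\eta+1/\nu'=1/\nu$. Then $\nu'/\nu\to1$. We reveal the current phases to the controller, which can only lower the optimal cost.

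Let $S$ be $\eta$ times the number of customers in the first phase. Let $R$ be $\nu'$ times the number in the second, and again set $A=\lambda+R$ and $z=A-a$. The coupling of Section EC.2.1 applies to all three coordinates. It also bounds the moments of $S$, uniformly in $\eta$.

Flow balance gives $\mathbb E\mu_XP=\mathbb ES=\mathbb ER$, so (8) holds. Equation (9) holds with $\nu'$ in place of $\nu$, and with $S\,\partial U(X,A)$ in place of $\mu_XP\,\partial U(X-1,A)$. Consequently, (12) holds with $\nu'\Delta'$ in place of $\nu\Delta$, where
$$
\Delta'=-\mathbb E\big[R\,\partial\psi(X+1,A)-S\,\partial\psi(X,A)\big].
$$
For policies with $J\le J_0^*+\nu^2$, we again have $\mathbb Ez^2\to0$, and $X$ converges to $e_a$.

Put $f=\partial\psi(\cdot,a)$, and let $\varphi(x)$ be the solution (10) for $f$ at $A=a$. Applying the generator to $S\varphi(X)$ gives
$$
\mathbb E[S\,\mathcal M_A\varphi(X)]=\eta\,\mathbb E\big[S\varphi(X)-\mu_XP\varphi(X-1)\big]=O(\eta).
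$$
Also
$$
\mathcal M_A\varphi(x)=\bar f(a)-f(x)+z\big(\varphi(x+1)-\varphi(x)\big),
$$
and $\mathbb ES\to ap$. Hence $\mathbb E[Sf(X)]=ap\bar f(a)+O(\eta)+o(1)$.

Comparison with (13) gives $\Delta'=b+O(\eta)+o(1)$, where the constant in $O(\eta)$ is independent of $\eta$ and $\nu$. Since $B,D\ge0$ and $b=-\Gamma$ when $c_2=0$,
$$
\inf_\pi J(\pi,F)\ge J_0^*-\nu\big(\Gamma+O(\eta)\big)+o(\nu).
$$

Let $\nu\to0$ and then $\eta\to0$. With Section EC.2.4, this shows that $\sup_F\inf_\pi J\ge J_0^*-\Gamma\nu+o(\nu)$ for every $c_2\ge0$. Finally,
$$
\sup_F\inf_\pi J\le\inf_\pi\sup_FJ\le\inf_qJ(p_q),
$$
so (17) proves part (i). ∎

## EC.3. Proof of Theorem 4

The fixed policy $p^*$ gives the upper bound. For the lower bound, take policies depending only on $X$, with $J\le J_0^*+\nu^2$. As in Section EC.2.4, the sequence is centered, with $\mathbb Ez^2=O(\nu)$ and $\mathbb E\mu_Xu^2=O(\nu)$.

Write $\mu_Xu=f_\nu(X)$. The functions $f_\nu$ are uniformly bounded. They tend to zero pointwise, because $X$ converges to a law with full support.

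Let $\varphi_\nu$ and $\bar f_\nu$ be the corresponding functions from (10), with the cutoff. They are regular, uniformly in $\nu$. By dominated convergence, $\bar f_\nu'$, $\varphi_\nu(x,\cdot)$, and $\partial\varphi_\nu(x,\cdot)$ tend to zero uniformly in $A$, for each $x$.

Let $\theta$ be either the constant $1$ or the truncation used in (18). Equation (9) with $U=\varphi_\nu\theta$ gives
$$
\mathbb E[f_\nu(X)\theta]=\mathbb E[\bar f_\nu(A)\theta]+o(\nu)=\bar f_\nu(a)\,\mathbb E\theta+o(1)\,\mathbb E|z\theta|+o(\nu).
$$
With $\theta=1$, this and (8) yield $\bar f_\nu(a)=\kappa\,\mathbb Ez+o(\sqrt\nu)$. For the truncation, $|\theta-z|\le\text{const}\cdot z^2$, so $\mathbb E\theta=\mathbb Ez+O(\nu)$. Therefore
$$
\mathbb E[\mu_Xu\theta]=\kappa(\mathbb Ez)^2+o(\nu).
$$
By (15), $\mathbb E[z\theta]\ge\nu ap+o(\nu)$. Lemma 1 and the first inequality in (18) now give
$$
J-J_0^*\ge\tfrac12(1-\varepsilon)H_2\,\nu ap-\tfrac12H_2\,\nu ap+o(\nu).
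$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎
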